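# Controllability of the Anderson model with a bounded number of switchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum particle on $\mathbf Z^d$ whose only control is to switch a random potential off and on. The potential is i.i.d. with a bounded, compactly supported density. We assume exponential dynamical localization at all energies, which holds for $d=1$ and at large disorder. We prove that there is an integer $K$ such that, almost surely, the propagators obtained by switching the potential off at most $K$ times are strongly dense in the unitary group. Thus the number of switchings is independent of the accuracy, of the targets, and of the number of states steered at once. The control time is not bounded. We also show that $N$ coordinates of $m$ states can be prescribed exactly, in the interior of their admissible range, with $Nm+K+1$ such pulses, and that almost every target needs at least $Nm$.

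## 1 Introduction

### 1.1 Control of quantum systems by switching

Given two self-adjoint operators $H(0)$ and $H(1)$ on a complex Hilbert space $\mathcal H$, consider the equation
$$\partial_t\psi=-iH(u(t))\psi,\tag{LS}$$
where the control $u:[0,T]\to\{0,1\}$ is piecewise constant. We call *pulse* a maximal interval on which $u=1$. A control with $p$ pulses switches at most $2p$ times.

In finite dimension, a system that is controllable on the unitary group reaches every propagator with a bounded number of switchings [Low71, D02]. The bound necessarily grows with the dimension.

In infinite dimension, exact controllability fails when $H(1)-H(0)$ is bounded [BMS82], and one looks for weaker properties. Approximate simultaneous controllability was proved under spectral and Lie-algebraic conditions in [BCCS12, BCS14, Key18], and recently characterized for rank-one controls in [Lon27]. Exact controllability in projections was proved in [CS18]. Boussaïd, Caponigro and Chambrion [BCC24] obtained it for (LS), with only two control values, when $H(0)$ has pure point spectrum, $H(1)-H(0)$ is bounded, and a Lie–Galerkin condition holds.

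None of these results bounds the number of switchings uniformly in the target. In [BCC24] the two-valued control imitates a small real-valued one by oscillating quickly. For drifts with discrete spectrum, Boscain, Chambrion and Sigalotti [BChS13, Question 4] record that $O(1/\varepsilon)$ switchings give accuracy $\varepsilon$ for a fixed target, and ask whether this rate can be improved.

Here we ask whether, in the framework of [BCC24], one fixed number of switchings can serve for all targets and all accuracies. By Proposition 1 below, this requires $H(0)$ to be bounded and $H(1)$ to have some continuous spectrum. The usual confined systems are therefore excluded. The framework does, however, allow a dense point spectrum that a bounded perturbation turns into a continuous one. The standard example is the Anderson model with its disorder switched off, and we show that for this system the answer is yes. We know of no earlier result of this kind for an infinite-dimensional system driven by two Hamiltonians.

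The proof uses the two Hamiltonians for different purposes. A long wait under $H(0)$ puts an arbitrary phase on each localized eigenfunction, without any switching. A long pulse spreads the wave packet over many eigenfunctions, so that these phases act as an optical element.

Several ingredients are borrowed.

- We reverse time by phase conjugation, as in [F97].
- We steer a single state using amplitude amplification [BHMT02], linear combinations of unitaries [CW12], and Nazarov's proof [N97] of the de Leeuw–Kahane–Katznelson theorem [dLKK77].
- We pass to several states by realizing a unitary matrix as a measure-preserving change of variables, as in the theory of Gaussian actions [Kec10].

The last step is close in spirit to the constant-depth circuits of Nehoran, Slote and Yuen [NSY26], who encode a state in a large space before acting on it. There the gates and the ancillas may be chosen freely, whereas here the only parameters are the switching times.

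Section 2 treats a relaxed system. The main results are deduced in Section 3, using a non-resonance property proved in Section 4.

### 1.2 Framework and definition of propagators

Let $\mathcal H=\ell^2(\mathbf Z^d)$, $|x|=\sum_j|x_j|$, and $(\Delta\psi)(x)=\sum_{|y-x|=1}\psi(y)$. Let $\omega=(\omega_x)_{x\in\mathbf Z^d}$ be i.i.d. real random variables, and let $V$ be multiplication by $\omega_x$. We set
$$H(0)=H_\omega=-\Delta+V,\qquad H(1)=-\Delta,\qquad U_t=e^{-itH(1)}.$$
The propagator of a control with $p$ pulses is
$$\mathcal Y^u=e^{-is_pH(0)}U_{t_p}\cdots e^{-is_1H(0)}U_{t_1}e^{-is_0H(0)},$$
where the $t_j$ and $s_j$ are the durations of the pulses and of the waits. Controls may depend on $\omega$.

**Assumption 1.** The law of $\omega_0$ has a bounded, compactly supported density $\rho$. There are $C,\mu>0$ such that, for every $x$,
$$\mathbf E\sup_{|f|\le1}|\langle\delta_0,f(H_\omega)\delta_x\rangle|\le Ce^{-\mu|x|},$$
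where the supremum is over Borel functions.

The estimate holds for every such $\rho$ if $d=1$ [KS80], and in every dimension if $\|\rho\|_\infty$ is small enough [A94]; see also [AW15]. It implies that $H_\omega$ almost surely has pure point spectrum. By Simon's theorem [S94], every $\delta_x$ is then almost surely cyclic. Hence the eigenvalues $\lambda_n$ are simple and the eigenvectors vanish nowhere.

We choose a real orthonormal eigenbasis $\Phi=(\phi_n)_{n\ge1}$ with $\phi_n(0)>0$. We enumerate it measurably, by decreasing $\phi_n(0)$, breaking ties by the eigenvalue. Assumption 1 gives
$$\mathbf E\sum_n\sum_xe^{\mu|x|/2}|\phi_n(0)\phi_n(x)|<\infty.\tag{1}$$
In particular, each $\phi_n$ decays exponentially.

### 1.3 Notation

The unitary group $U(\mathcal H)$ carries the strong topology, for which it is a metrizable topological group. We write
$$(S^y\psi)(x)=\psi(x-y),\qquad(\tau_y\omega)_x=\omega_{x+y},$$
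so that $H_{\tau_y\omega}=S^{-y}H_\omega S^y$. The position operator is $X=(X_1,\dots,X_d)$, and $\langle x\rangle=1+|x|$.

The Fourier transform is $\hat\psi(k)=\sum_x\psi(x)e^{-ik\cdot x}$, on $\mathbf T^d=(\mathbf R/2\pi\mathbf Z)^d$ with its normalized measure. A bounded function on $\mathbf T^d$ is identified with the corresponding Fourier multiplier. Thus $S^y=e^{-ik\cdot y}$ and $H(1)=-2\sum_j\cos k_j$.

### 1.4 Main results

**Theorem 1.** *Let Assumption 1 hold. There is an integer $K$, depending only on $d$ and $\rho$, such that the following holds almost surely. For every $m$, all orthonormal families $\psi_1,\dots,\psi_m$ and $\psi'_1,\dots,\psi'_m$, and every $\varepsilon>0$, there is a control with at most $K$ pulses, all of the same duration, such that*
$$\|\mathcal Y^u\psi_a-\psi'_a\|<\varepsilon,\qquad a=1,\dots,m.$$

To state the result in projections, we regard an orthonormal family as an isometry from $\mathbf C^m$ to $\mathcal H$.

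**Theorem 2.** *Let Assumption 1 hold and let $K$ be as above. Almost surely, the following holds for every orthogonal projection $\Pi$ of finite rank $N$ and every isometry $J_0:\mathbf C^m\to\mathcal H$.*

*(i) For every isometry $J_1:\mathbf C^m\to\mathcal H$ with $\|\Pi J_1\|<1$ and every $\varepsilon>0$, there is a control with at most $Nm+K+1$ pulses such that*
$$\Pi\mathcal Y^uJ_0=\Pi J_1,\qquad\|\mathcal Y^uJ_0-J_1\|<\varepsilon.$$

*(ii) The values of $\Pi\mathcal Y^uJ_0$ attained with fewer than $Nm$ pulses form a Lebesgue null subset of $\mathbf C^{N\times m}$.*

The targets $\Pi J_1$ in (i) fill the open unit ball of $\mathbf C^{N\times m}$. The cost of exact control is therefore one pulse per complex coordinate, up to an additive constant.

The next statement explains the choice of the model.

**Proposition 1.** *On an infinite-dimensional Hilbert space, let $H(0)$ be self-adjoint with pure point spectrum, and let $H(1)-H(0)$ be bounded and symmetric. Suppose that, for some $K$, the states reachable from an eigenvector of $H(0)$ with at most $K$ pulses are dense in the unit sphere. Then $H(0)$ is bounded and the spectrum of $H(1)$ is not pure point.*

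## 2 The relaxed system

Let $\mathcal D$ be the group of unitary operators that are diagonal in $\Phi$; we call them *masks*. Let $\mathcal F$ be the group of unitary Fourier multipliers. It contains $U_t$ and $S^y$. Denote by $\mathcal G_r$ the closure in $U(\mathcal H)$ of the set of products $(\mathcal D\mathcal F)^r\mathcal D$. These sets increase with $r$, and
$$\mathcal G_r^{-1}=\mathcal G_r,\qquad\mathcal G_r\mathcal G_{r'}\subset\mathcal G_{r+r'}.$$
Assumption 1 is in force throughout this section.

**Theorem 3.** *Almost surely, $\mathcal G_r=U(\mathcal H)$ for some $r$.*

### 2.1 Slowly varying masks

Let $x_n$ be the lexicographically first point at which $|\phi_n|$ is maximal. For a bounded function $G$ on $\mathbf Z^d$, define $G(Z)\phi_n=G(x_n)\phi_n$. Set
$$\ell_n=\sum_y\langle y-x_n\rangle|\phi_n(y)|\ge1,\qquad w(y)=\sum_n\ell_n^5\langle y-x_n\rangle|\phi_n(y)|,$$
and $\|\eta\|_w^2=\sum_yw(y)|\eta(y)|^2$.

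**Lemma 1.** *We have $\bar w:=\mathbf Ew(0)<\infty$, and $\mathbf E\|\eta\|_w^2=\bar w\|\eta\|^2$ for deterministic $\eta$. For all $\eta$ and all bounded Lipschitz $G$,*
$$\sum_n\ell_n^4|\langle\phi_n,\eta\rangle|^2\le\|\eta\|_w^2,\qquad\|(G(Z)-G(X))\eta\|\le\mathrm{Lip}(G)\|\eta\|_w.\tag{2}$$

*Proof.* By Cauchy–Schwarz,
$$\sum_n\ell_n^4\Big(\sum_y\langle y-x_n\rangle|\phi_n(y)\eta(y)|\Big)^2\le\|\eta\|_w^2.$$
This gives both inequalities in (2), because
$$\langle\phi_n,(G(Z)-G(X))\eta\rangle=\sum_y(G(x_n)-G(y))\phi_n(y)\eta(y).$$

Since $w(y)=w(0)\circ\tau_y$, it remains to bound $\mathbf Ew(0)$. Insert $1=\sum_y\phi_n(y)^2$ and translate the $y$-th term by $-y$:
$$\mathbf Ew(0)=\sum_y\mathbf E\sum_n\phi_n(0)^2\ell_n^5\langle-y-x_n\rangle|\phi_n(-y)|=\mathbf E\sum_n\phi_n(0)^2\ell_n^6.$$
Let $s_n=\sum_y\langle y\rangle|\phi_n(y)|$. From $1\le|\phi_n(x_n)|s_n$ and $\langle x_n\rangle|\phi_n(x_n)|\le s_n$ we get $\ell_n\le\langle x_n\rangle s_n\le s_n^3$. Hölder's inequality and $|\phi_n|\le1$ give
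$$\ell_n^6\le s_n^{18}\le C\sum_ye^{\mu|y|/2}|\phi_n(y)|.$$
The conclusion follows from (1). ∎

### 2.2 Approximation of Fourier multipliers

Each Fourier multiplier, including the backward evolution $U_{-t}$, can be simulated with eight pulses.

**Proposition 2.** *There is a deterministic sequence $t_j>0$ such that, almost surely, every element of every $\mathcal G_r$ is the limit of a sequence whose $j$-th term belongs to $(\mathcal DU_{t_j})^{8r}\mathcal D$.*

*Proof.* By taking products and limits, it is enough to approximate each $c\in\mathcal F$ by elements of $(\mathcal DU_{t_j})^8\mathcal D$.

*Step 1: geometric optics.* Let $\beta:\mathbf R\to[-\delta,\delta]$ be continuous with compact support. Set
$$F(z)=\sum_j\int_0^{z_j}\beta,\qquad M_t=e^{itF(X/t)},\qquad g_t=U_tM_tU_t,$$
and define $\Psi_\beta:\mathbf T^d\to\mathbf R^d$ by
$$\Psi_\beta(k)_j=2\sin k_j+2\sin\big(k_j+\beta(2\sin k_j)\big).$$
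We claim that, for every continuous compactly supported $G$,
$$g_t^{-1}G(X/t)g_t\to G(\Psi_\beta)\quad\text{strongly as }t\to\infty.\tag{3}$$

Put $v_j=2\sin k_j=i(S^{e_j}-S^{-e_j})$. On the domain of $X$ we have $U_{-t}X_jU_t=X_j+tv_j$. By strong resolvent convergence, $U_{-t}f(X_j/t)U_t\to f(v_j)$ strongly for bounded continuous $f$. Since $\beta$ is uniformly continuous,
$$\|M_t^{-1}S^{e_j}M_t-e^{-i\beta(X_j/t)}S^{e_j}\|\to0.$$
Hence $U_{-t}M_t^{-1}S^{e_j}M_tU_t\to e^{-i(k_j+\beta(v_j))}$ strongly. On the domain of $X$ we obtain
$$g_t^{-1}(X_j/t)g_t=X_j/t+v_j+U_{-t}M_t^{-1}v_jM_tU_t\to(\Psi_\beta)_j.$$
Strong resolvent convergence gives (3) for products of functions of one variable, and the general case follows by density.

*Step 2: separating momenta with the same velocity.* We first allow $\beta$ to be merely measurable, and work in one variable. For $k\in I=(-\pi/2,\pi/2)$, choose $b(k)$ measurably so that
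$$|b(k)|<\delta,\qquad k\pm b(k)\in I,\qquad2\sin k+2\sin(k+b(k))\in\mathbf Q.$$
For instance, take the first attainable rational in a fixed enumeration. Set $\beta(2\sin k)=b(k)$. Then $\Psi_\beta(k)$ is rational for $k\in I$, while
$$\Psi_\beta(\pi-k)=2\sin k+2\sin(k-b(k)).$$
The map
$$(k,b)\mapsto\big(\sin k+\sin(k+b),\ \sin k+\sin(k-b)\big)$$
has negative Jacobian on $\{k\pm b\in I\}$, since the three cosines involved are positive. The preimage of $\mathbf Q^2$ is therefore countable, and $\Psi_\beta(\pi-k)$ is irrational for almost every $k\in I$.

For $z\in[-4,4]$, let $\kappa(z)=\arcsin(z/4)$ if $z$ is rational, and $\kappa(z)=\pi-\arcsin(z/4)$ otherwise. Since $|\Psi_\beta(k)-4\sin k|\le2\delta$, the distance from $\kappa(\Psi_\beta(k))$ to $k$ tends to zero in $L^\infty(\mathbf T)$ as $\delta\to0$. In dimension $d$ we apply $\kappa$ to each coordinate.

Fix a partition of $\mathbf T^d$ into dyadic cubes $Q_a$. Let $\psi_a$ be the unit vector whose Fourier transform is a positive multiple of $\mathbf 1_{Q_a}$. The Borel sets $B_a=\kappa^{-1}(Q_a)$ are disjoint. Given $\varepsilon>0$, choose $\delta\le\varepsilon$ so small that $\|(1-\mathbf 1_{B_a}(\Psi_\beta))\psi_a\|<\varepsilon$ for all $a$.

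By inner regularity, the same inequalities hold for some compact subsets of the $B_a$. Hence there are Lipschitz functions $G_a:\mathbf R^d\to[0,1]$, with disjoint compact supports, such that
$$\|(1-G_a(\Psi_\beta))\psi_a\|<\varepsilon.\tag{4}$$
Now replace $\beta$ by a continuous compactly supported function, bounded by $\delta$, that is close to it in measure on $(-2,2)$. Then (4) persists and (3) applies.

*Step 3: replacing $X$ by $Z$.* Set
$$g=U_te^{itF(Z/t)}U_t,\qquad P_a=\mathbf 1_{\{G_a>0\}}(Z/t).$$
The $P_a$ are mutually orthogonal spectral projections of $H(0)$. Since $(I-P_a)G_a(Z/t)=0$,
$$\|(I-P_a)g\psi_a\|\le\|(g-g_t)\psi_a\|+\|(1-G_a(X/t))g_t\psi_a\|+\|(G_a(X/t)-G_a(Z/t))g_t\psi_a\|.$$
The vectors $U_t\psi_a$ and $g_t\psi_a$ are deterministic, and $x\mapsto e^{itF(x/t)}$ is $\delta$-Lipschitz. By Lemma 1, (3) and (4), for large $t$,
$$\mathbf E\|(I-P_a)g\psi_a\|\le\sqrt{\bar w}\,\varepsilon+\varepsilon+\sqrt{\bar w}\,\mathrm{Lip}(G_a)/t.$$
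For the partition of side $2\pi2^{-j}$, we can thus choose $\varepsilon$ and $t=t_j$ so that
$$\epsilon_j:=\sum_a\|(I-P_a)g\psi_a\|$$
has expectation at most $2^{-j}$. Then $\epsilon_j\to0$ almost surely.

*Step 4: phase conjugation.* Let $c_a$ be complex numbers of modulus one. The $\phi_n$ are real, so the coefficients of a vector and of its complex conjugate have the same moduli. Hence there is a mask $D_c$ with
$$D_cP_ag\psi_a=c_aP_a\overline{g\psi_a}\quad\text{for all }a.$$
Because $g$ is a palindromic product of exponentials of real operators, $\overline{g\psi}=g^{-1}\bar\psi$. Therefore $W_c=gD_cg$ satisfies
$$\sum_a\|W_c\psi_a-c_a\bar\psi_a\|\le2\epsilon_j.$$
Complex conjugation permutes the $\psi_a$. Writing $W_1$ for the operator obtained when all $c_a=1$, we get
$$\sum_a\|W_1W_c\psi_a-c_a\psi_a\|\le4\epsilon_j,\qquad W_1W_c\in(\mathcal DU_{t_j})^8\mathcal D.$$
The spans of the $\psi_a$ increase with $j$ and have dense union. Every $c\in\mathcal F$ is an almost everywhere limit of unimodular dyadic step functions. This proves the proposition. ∎

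### 2.3 Amplitude amplification

Let $\mathcal R_r$ be the closure of $\mathcal G_r\phi_1$.

**Lemma 2.** *Let $\xi\in\mathcal R_r$, and let $M$ be a bounded operator that is either diagonal in $\Phi$ or a Fourier multiplier. If $\|M\xi\|=1$ and $\|M\|\le C$ for an integer $C\ge2$, then $M\xi\in\mathcal R_{(2C+5)(r+1)}$.*

*Proof.* Every complex number of modulus at most one is the average of two numbers of modulus one. Hence $M=\frac C2(W_+-W_-)$ with $W_\pm\in\mathcal D\cup\mathcal F$. The vectors $\xi_\pm=W_\pm\xi$ lie in $\mathcal R_{r+1}$, and $\|\xi_+-\xi_-\|=2/C\le1$. Therefore
$$\alpha:=\arccos|\langle\xi_+,\xi_-\rangle|\le\pi/3.$$
Scalars of modulus one are masks, so we may ignore global phases and assume $\alpha>0$.

The operator $R_\eta(\theta)=I+(e^{i\theta}-1)\langle\eta,\cdot\rangle\eta$ is a mask when $\eta=\phi_1$. By conjugation and closure, $R_{\xi_\pm}(\theta)\in\mathcal G_{2r+2}$.

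Equip the projective line spanned by $\xi_\pm$ with the distance $\arccos|\langle\cdot,\cdot\rangle|$. It is a round sphere of diameter $\pi/2$, on which the $R_{\xi_\pm}(\theta)$ act as the rotations about the two poles $\xi_\pm$. The distance $\vartheta$ from $M\xi$ to $\xi_+$ satisfies $\sin\vartheta=\frac C2\sin\alpha$, so $\vartheta\le C\alpha$.

A point at distance $\vartheta\ge\alpha$ from one pole can be rotated about it to distance $\vartheta-\alpha$ from the other. After at most $C$ rotations we reach a point at distance $\vartheta<\alpha$ from a pole. The circle of radius $\vartheta$ about this pole contains points whose distances from the other pole are $\alpha-\vartheta$ and
$$\min(\alpha+\vartheta,\ \pi-\alpha-\vartheta)\ge\alpha.$$
So it contains a point at distance exactly $\alpha$ from the other pole, and two more rotations bring us to a pole. Inverting these at most $C+2$ rotations proves the lemma. ∎

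### 2.4 Control of a single state

The next lemma is Nazarov's solution of the coefficient problem [N97], in the weighted form we need. We reproduce his argument.

**Lemma 3.** *Let $a_1,\dots,a_N\ge0$ satisfy $\sum a_n^2=1$. There is a Fourier multiplier $c$ with $\|c\|\le\pi/2$ such that*
$$|\langle\phi_n,c\,\delta_0\rangle|\ge\frac{a_n}{12\ell_n^2},\qquad n\le N.$$

*Proof.* We have $\|\hat\phi_n\|_{L^1}\ge\|\phi_n\|_\infty\ge1/\|\phi_n\|_{\ell^1}\ge1/\ell_n$. Let $f_n$ be the real or the imaginary part of $\hat\phi_n$, chosen so that $\|f_n\|_{L^1}\ge1/(2\ell_n)$. By orthonormality, $\|\sum\sigma_na_nf_n\|_{L^2}\le1$ for all signs $\sigma_n$.

Let $A(s)=\int_0^s\arctan$. Choose the signs so that $f=\sum\sigma_na_nf_n$ maximizes $\int A(f)$. Let $\tilde f=f-2\sigma_na_nf_n$. Taylor's formula gives
$$0\ge\int\big(A(\tilde f)-A(f)\big)\ge-2\sigma_na_n\int f_n\arctan f+2a_n^2\int\frac{f_n^2}{1+f^2+\tilde f^2}.$$
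By Cauchy–Schwarz, the last integral is at least $\|f_n\|_{L^1}^2/3$. Take $c=\arctan f$. Since $c$ is real, $|\langle\phi_n,c\,\delta_0\rangle|\ge|\int f_nc|$. ∎

**Proposition 3.** *Almost surely there is $r_*$ such that $\mathcal G_{r_*}\xi$ is dense in the unit sphere for every unit vector $\xi$.*

*Proof.* It suffices to show that some $\mathcal R_r$ is the whole sphere, and to take $r_*=2r$.

We first reach $\delta_0$. Since $\sum_n\phi_n(0)\|\phi_n\|_{\ell^1}\le w(0)<\infty$, a partial sum $\chi=\sum_{n\le N}\phi_n(0)\phi_n$ satisfies $\|\chi-\delta_0\|_{\ell^1}\le1/2$. Thus $|\hat\chi|\ge1/2$. The $\hat\phi_n$ are real-analytic, so none of the products $\overline{\hat\phi_n}\hat\phi_1$ vanishes identically. Hence there is a bounded multiplier $c$ with $\langle\phi_n,c\phi_1\rangle\ne0$ for all $n\le N$. Then $\chi=Mc\phi_1$ for a bounded diagonal $M$, and
$$\delta_0=\hat\chi^{-1}Mc\,\phi_1.$$
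Normalizing the intermediate vectors and applying Lemma 2 three times, we get $\delta_0\in\mathcal R_{r_0}$ for some $r_0$.

Next let $\eta=\sum_{n\le N}\eta_n\phi_n$ be any unit vector in the span of $\Phi$, and let $\Lambda^2=\sum\ell_n^4|\eta_n|^2$. Lemma 3, with $a_n=\ell_n^2|\eta_n|/\Lambda$, yields
$$\eta=Mc\,\delta_0,\qquad M\text{ diagonal},\qquad\|M\|\le12\Lambda,\qquad\|c\|\le\pi/2.$$
After normalization of $c\,\delta_0$, both factors have norm at most $6\pi\Lambda$. Two applications of Lemma 2 place $\eta$ in a set $\mathcal R_r$ whose index depends only on $r_0$ and on an upper bound for $\Lambda$. By (2) and truncation, a single closed set $\mathcal R_{r_1}$ therefore contains every unit vector $\eta$ with $\|\eta\|_w^2\le\bar w$.

Finally, fix a deterministic unit vector $\psi$. Since $\mathbf E\|\psi\|_w^2=\bar w$, the event $\|\psi\|_w^2\le\bar w$ has positive probability. By ergodicity, almost surely $\|S^y\psi\|_w^2\le\bar w$ for some $y$. Then $\psi\in\mathcal R_{r_1+1}$. Letting $\psi$ range over a countable dense set concludes the proof. ∎

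### 2.5 Parallel control of distant states

**Lemma 4.** *Almost surely, for every $m$ there are sequences of positive integers $q_1^l,\dots,q_m^l$, with $q_1^l\to\infty$ and $q_{a+1}^l/q_a^l\to\infty$ as $l\to\infty$, that have the following property. Write $T_a^l=S^{q_a^le_1}$. For all unit vectors $\xi_a,\xi'_a$, every $\varepsilon>0$, and every sufficiently large $l$, there is $g\in\mathcal G_{8r_*}$ with*
$$\|gT_a^l\xi_a-T_a^l\xi'_a\|<\varepsilon,\qquad a=1,\dots,m.$$

*Proof.* The map $\omega\mapsto(\phi_n(\omega))_n$ is measurable, with values in the separable metrizable space $\mathcal H^{\mathbf N}$. By Poincaré recurrence, almost surely there is a sequence of integers $q\to\infty$ along which $\phi_n(\tau_{qe_1}\omega)\to\phi_n(\omega)$ for every $n$. We choose the $q_a^l$ as subsequences of it.

The vectors $\phi_{a,n}^l=T_a^l\phi_n(\tau_{q_a^le_1}\omega)$ are eigenvectors of $H_\omega$, and $\|\phi_{a,n}^l-T_a^l\phi_n\|\to0$. For fixed $N$, those with $a\le m$ and $n\le N$ are asymptotically orthonormal. Since the spectrum is simple, for large $l$ they are, up to sign, distinct elements of $\Phi$.

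Given masks $D_1,\dots,D_m$, there is thus a mask $D^l$ that multiplies $\phi_{a,n}^l$ by the eigenvalue of $D_a$ on $\phi_n$. Letting $N$ grow slowly with $l$, we obtain
$$(T_a^l)^{-1}D^lT_a^l\to D_a\quad\text{strongly, for each }a.\tag{5}$$

By Propositions 2 and 3, there are a single $t$ and operators $g_a\in(\mathcal DU_t)^{8r_*}\mathcal D$ with $\|g_a\xi_a-\xi'_a\|<\varepsilon$. At each position in these $m$ products, merge the $m$ masks as in (5). Since $U_t$ commutes with translations, the resulting product $g^l\in\mathcal G_{8r_*}$ satisfies $(T_a^l)^{-1}g^lT_a^l\to g_a$ for each $a$. ∎

### 2.6 Unitary matrices as changes of variables

*Proof of Theorem 3.* Call a finite orthonormal family $(\psi_a)$ *disjoint* if the functions $\hat\psi_a$ are carried by pairwise disjoint measurable sets. For such a family, one element of $\mathcal F$ maps every $\psi_a$ to $T_a^l\psi_a$. Put $r=8r_*+2$. Lemma 4 shows that elements of $\mathcal G_r$ map a disjoint family, within any prescribed error,

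- (a) to any other disjoint family of the same size;
- (b) to $(T_a^l\xi_a)_a$, for any given unit vectors $\xi_a$ and all sufficiently large $l$.

Let $(\psi_a)_{a\le m}$ be disjoint, and let $W$ be a unitary $m\times m$ matrix. We approximate the map $\psi_a\mapsto\sum_bW_{ab}\psi_b$ by elements of $\mathcal G_{3r}$.

Let $\nu$ be the uniform probability measure on $\Sigma=\{z\in\mathbf C^m:\sum|z_a|^2=m\}$. Choose a measurable map from $\mathbf T^d$ to $\Sigma$ with law $\nu$. Its components are the Fourier transforms of unit vectors $\xi_1,\dots,\xi_m$. Set
$$f_a=T_a^l\xi_a,\qquad f'_a=\sum_bW_{ab}f_b.$$

The law of $\hat f=(e^{-iq_a^lk_1}\hat\xi_a)_a$ converges weakly to $\nu$ as $l\to\infty$. To see this, test it on a monomial $z^\alpha\bar z^{\alpha'}$. If $\alpha=\alpha'$, the integral equals the $\nu$-integral. Otherwise it is a Fourier coefficient of a fixed bounded function at a frequency tending to infinity. It then tends to zero, which is the $\nu$-integral. Since $\nu$ is unitarily invariant, the law of $\hat f'=W\hat f$ also converges to $\nu$.

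Partition $\Sigma$ into finitely many Borel sets $C_j$ of diameter less than $\varepsilon$, with positive measure and $\nu$-null boundary. Pick $z^j\in C_j$. Let $\hat\chi_j$ and $\hat\chi'_j$ be the normalized indicators of $\{\hat f\in C_j\}$ and $\{\hat f'\in C_j\}$. The measures of both sets tend to $\nu(C_j)$. For large $l$, therefore,
$$\Big\|f_a-\sum_jz_a^j\sqrt{\nu(C_j)}\,\chi_j\Big\|<2\varepsilon,\qquad\Big\|f'_a-\sum_jz_a^j\sqrt{\nu(C_j)}\,\chi'_j\Big\|<2\varepsilon.$$

Fix $l$ so large that, in addition, (b) gives $g\in\mathcal G_r$ with $\|g\psi_a-f_a\|<\varepsilon$. The families $(\chi_j)$ and $(\chi'_j)$ are disjoint. By (a), some $L\in\mathcal G_r$ satisfies $\|Lf_a-f'_a\|<5\varepsilon$ for all $a$. Then $g^{-1}Lg\in\mathcal G_{3r}$, and
$$\Big\|g^{-1}Lg\,\psi_a-\sum_bW_{ab}\psi_b\Big\|<(6+\sqrt m)\,\varepsilon.$$

Here $\varepsilon$ is arbitrary, and $r$ does not depend on $m$. Apply this to the dyadic families of Section 2.2. Their spans increase and have dense union, so $\mathcal G_{3r}$ is dense in $U(\mathcal H)$. It is also closed. ∎

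## 3 Proof of the main results

*Proof of Theorem 1.* By Proposition 4 below, the $\lambda_n$ are almost surely linearly independent over $\mathbf Q$. Kronecker's theorem then shows that $\{e^{-isH(0)}:s>0\}$ is dense in $\mathcal D$.

Let $\mathcal E_K$ be the event that the propagators with at most $K$ pulses, all of equal duration, are dense in $U(\mathcal H)$. Theorem 3 and Proposition 2 show that the increasing union of the $\mathcal E_K$ has probability one.

Each $\mathcal E_K$ is measurable, since it can be tested with rational durations and countably many targets. It is invariant under the $\tau_y$, since translating $\omega$ conjugates all propagators by $S^y$. By ergodicity, some $\mathcal E_K$ has probability one. ∎

For Theorem 2 we need switching times that act independently. Write $V(s)=e^{-isH(0)}Ve^{isH(0)}$.

**Lemma 5.** *Under Assumption 1, almost surely the following holds. For all finite-dimensional subspaces $\mathcal L\subset\mathcal L'$ of $\mathcal H$, there are $s,t>0$ such that*
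$$(e,e')\mapsto U_t\big(VU_{-t}e+V(s)U_{-t}e'\big)$$
*is injective from $\mathcal L^2$ to $\mathcal H/\mathcal L'$.*

*Proof.* Since $\mathcal L\subset\mathcal L'$, we may subtract the constant $\mathbf E\omega_0$ from $V$. Denote the centered values by $V_x$ and their variance by $\sigma^2>0$. We have $(V(s)-V)/(is)\to[\Delta,V]$ in norm as $s\to0$, and injectivity is an open condition. It is therefore enough to treat
$$B_t(e,e')=U_t\big(VU_{-t}e+[\Delta,V]U_{-t}e'\big).$$

For deterministic $e,e'$, put $f=U_{-t}e$ and $f'=U_{-t}e'$. Then
$$B_t(e,e')=U_t\sum_xV_xb_x,\qquad b_x=(f-\Delta f')(x)\,\delta_x+f'(x)\,\Delta\delta_x.$$
Since $\Delta$ commutes with $U_t$,
$$\sum_x\|b_x\|^2=\|e-\Delta e'\|^2+2d\|e'\|^2=:\mathfrak q(e,e'),$$
and $\mathfrak q$ is positive definite. The dispersive bound $\|U_t\|_{\ell^1\to\ell^\infty}\le C|t|^{-d/3}$ and density give $\sup_x\|b_x\|\to0$ as $t\to\infty$.

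The $V_x$ are bounded and independent, and $b_x$ is supported within distance one of $x$. Hence, for every deterministic $h$,
$$\mathbf E\|B_t(e,e')\|^2=\sigma^2\mathfrak q(e,e'),\qquad\operatorname{Var}\|B_t(e,e')\|^2\le C\,\mathfrak q(e,e')\sup_x\|b_x\|^2,$$
$$\mathbf E|\langle h,B_t(e,e')\rangle|^2\le C\|h\|^2\sup_x\|b_x\|^2.$$

The $B_t$ are uniformly bounded. A diagonal argument on a countable dense set gives a sequence $t\to\infty$ along which, almost surely and for all $e,e'$,
$$B_t(e,e')\rightharpoonup0,\qquad\|B_t(e,e')\|^2\to\sigma^2\mathfrak q(e,e').$$
So $\operatorname{dist}(B_t(e,e'),\mathcal L')^2$ converges to a positive definite form. The convergence is uniform on the unit sphere of the finite-dimensional space $\mathcal L^2$. ∎

*Proof of Theorem 2.* With $p<Nm$ pulses, $\Pi\mathcal Y^uJ_0$ is a smooth function of $2p+1<2Nm$ real durations. This proves (ii).

For (i), let $\mathcal L=\operatorname{Ran}\Pi$ and $q=Nm$. We construct the last part of the control backwards in time. Set $g_0=I$ and, for $j=1,\dots,q$,
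$$g_j=g_{j-1}U_{t_j}e^{-is_jH(0)},\qquad V_{2j-1}=g_{j-1}U_{t_j}VU_{-t_j}g_{j-1}^{-1},\qquad V_{2j}=g_jVg_j^{-1}.$$
Choose $s_j,t_j$ by applying Lemma 5 to the spaces $g_{j-1}^{-1}\mathcal L$ and $g_{j-1}^{-1}(\mathcal L+\sum_{n\le2j-2}V_n\mathcal L)$. By induction, the map
$$(e_0,\dots,e_{2q})\mapsto e_0+\sum_nV_ne_n$$
is injective on $\mathcal L^{2q+1}$. Denote its range by $\mathcal L'$. Its adjoint $\psi\mapsto(\Pi\psi,\Pi V_1\psi,\dots,\Pi V_{2q}\psi)$ is onto.

The operator $g_qU_1$ is the propagator of a control with $q+1$ pulses and $2q$ switching times $\theta^*\in\mathbf R^{2q}$. Let $Y(\theta)$ be the propagator obtained by moving these times while keeping the total duration fixed. It is smooth in $\theta$ and, with a suitable numbering,
$$\partial_nY(\theta^*)=\pm iV_nY(\theta^*).$$

For a linear map $J:\mathbf C^m\to\mathcal H$, let $P(J)$ be the real determinant of the $2q$ vectors $i\Pi V_nJ\in\mathbf C^{N\times m}\simeq\mathbf R^{2q}$. It is a polynomial in the projection of $J$ on $\mathcal L'$. By the surjectivity above, it does not vanish identically on the affine space
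$$\mathcal A=\{J:\Pi J=\Pi J_1\}.$$

We claim that $\mathcal A$ contains isometries $J$ arbitrarily close to $J_1$ with $P(J)\ne0$. Since $\|\Pi J_1\|<1$, the map $\Pi J_1+(1-\delta)(I-\Pi)J_1$ has norm less than one for small $\delta>0$. Perturb it to $J'\in\mathcal A$ with $\|J'\|<1$ and $P(J')\ne0$. Let $J''$ be an isometry from $\mathbf C^m$ into $(\mathcal L'+\operatorname{Ran}J')^\perp$. Then
$$J=J'+J''(I-J'^*J')^{1/2}$$
is an isometry in $\mathcal A$ with $P(J)=P(J')$. It tends to $J_1$ as $\delta$ and the perturbation tend to zero, which proves the claim.

Fix such a $J$ with $\|J-J_1\|<\varepsilon/2$. By the implicit function theorem, for every $L$ close to $Y(\theta^*)^{-1}J$ there is $\theta$ close to $\theta^*$ such that
$$\Pi Y(\theta)L=\Pi J_1,\qquad\|Y(\theta)L-J\|<\varepsilon/2.$$
Theorem 1 provides such an $L$ of the form $\mathcal Y^uJ_0$, with at most $K$ pulses. The concatenated control has at most $K+q+1$ pulses. ∎

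*Proof of Proposition 1.* Let $B=H(1)-H(0)$, and let $\lambda$ be the eigenvalue of the initial state. As observed in [BChS13], for a unit vector $\psi$ in the domain of $H(0)$,
$$\|H(0)e^{-itH(1)}\psi\|\le\|H(1)\psi\|+\|B\|\le\|H(0)\psi\|+2\|B\|.$$
All reachable states thus lie in the closed set $\{\psi:\|H(0)\psi\|\le|\lambda|+2K\|B\|\}$. If this set contains the sphere, then $H(0)$ is bounded.

Suppose that $H(1)$ also has pure point spectrum. Then each of the two flows lies in a group of diagonal unitaries, which is strongly compact. The reachable states lie in a compact set, and cannot be dense in an infinite-dimensional sphere. ∎

## 4 Non-resonance and examples

### 4.1 Non-resonance of the Anderson spectrum

Linear combinations of Anderson eigenvalues were studied in dimension one in [FKS08], and pairs of eigenvalues in [Kl10]. We need only the following qualitative fact, in every dimension, and we include a proof. It uses Lemma 1 but no other result of Sections 2 and 3.

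**Proposition 4.** *Under Assumption 1, the eigenvalues of $H_\omega$ are almost surely linearly independent over $\mathbf Q$.*

*Proof.* Let $I$ be a compact interval containing all the spectra. We equip pairs $(E,\omega)$, $E\in I$, with the measure $dE\otimes\mathbf P$.

*Step 1: Green functions.* We have $\sum_n|\phi_n(x)|\le w(x)<\infty$. Hence almost every $E$ belongs to only finitely many of the intervals $|E-\lambda_n|\le|\phi_n(x)|$. Outside the $n$-th interval, $\phi_n(x)^2/(E-\lambda_n)^2$ has integral $2|\phi_n(x)|$. So, for almost every $(E,\omega)$, the number $E$ is not an eigenvalue, and all the vectors
$$\zeta_x(E,\omega)=(H_\omega-E)^{-1}\delta_x$$
exist in $\mathcal H$. Put $\gamma(E,\omega)=\zeta_0(E,\omega)(0)$. We claim that there is a set $I_0\subset I$ of full measure such that
$$\mathbf P\big(\gamma(E,\cdot)=\gamma(E',\cdot)\big)=0\qquad\text{for all distinct }E,E'\in I_0.\tag{6}$$

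Let $\Gamma=\{x:|x|\le1\}$ and $G_E=(\zeta_y(x))_{x,y\in\Gamma}$. If $G_Ec=0$ with $c\ne0$, then $\sum c_y\zeta_y$ is an eigenvector of the restriction of $H_\omega$ to the complement of $\Gamma$. For each $\omega$, this can happen for only countably many $E$. Let $I_0$ be the set of $E$ for which the $\zeta_x$ exist and $G_E$ is invertible almost surely.

Evaluating $(H_\omega-E)\zeta_y=\delta_y$ at $0$ gives $(G_E^{-1})_{00}=\omega_0-E$. Resample $\omega$ on $\Gamma$, and let $W$ be the diagonal matrix of the increments. By the resolvent identity, the new value of $\gamma$ is
$$\big((G_E^{-1}+W)^{-1}\big)_{00}.$$
This is a rational function of $W$. Along $W=s\mathbf 1_{\Gamma\setminus\{0\}}$ it tends to $1/(\omega_0-E)$ as $s\to\infty$. The rational functions for $E$ and $E'$ are therefore different. Since $W$ has a density conditionally on $\omega$, (6) follows.

*Step 2: Green functions at the eigenvalues.* Suppose the proposition is false. Then, after relabeling a fixed finite set of indices, there are nonzero integers $z_j$ such that the event
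$$\mathcal E=\Big\{\sum_{j=1}^rz_j\lambda_j=0\Big\}$$
has positive probability.

Let $\tilde\omega$ be obtained from $\omega$ by resampling $\omega_0$. The spectral measure of $\delta_0$, integrated over $\omega_0\in\mathbf R$, is Lebesgue measure [SW86], and each $\lambda_j$ is one of its atoms. Hence the law of $(\lambda_j(\omega),\tilde\omega)$ is absolutely continuous with respect to $dE\otimes\mathbf P$. By translation invariance, the laws of $(\lambda_j,\tau_x\tilde\omega)$ are absolutely continuous uniformly in $x$. Set
$$\eta_j=\zeta_x(\lambda_j,\tilde\omega),\qquad\gamma_j=\eta_j(x)=\gamma(\lambda_j,\tau_x\tilde\omega).$$
It follows that the random variables $\|\eta_j\|$ are tight as $x$ varies.

Let $|x|\to\infty$ and condition on $\mathcal E$. By mixing, $(\lambda_1,\dots,\lambda_r,\tau_x\tilde\omega)$ converges in law to $(\lambda_1,\dots,\lambda_r,\omega^*)$, where $\omega^*$ has law $\mathbf P$ and is independent of the $\lambda_j$. By Lusin's theorem, $\gamma$ agrees with a continuous function outside a set of arbitrarily small measure. Uniform absolute continuity then shows that $(\gamma_j)_j$ converges in law to $(\gamma(\lambda_j,\omega^*))_j$. By (6), the entries of this limit are almost surely distinct.

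*Step 3: resampling a distant site.* Let $\omega'$ be obtained from $\omega$ by independently resampling $\omega_x$, and put $\theta=\omega'_x-\omega_x$. Primes refer to $\omega'$, and $o(1)$ denotes convergence to zero in probability as $|x|\to\infty$.

Any random variable with values in a separable metric space can be approximated in probability by functions of finitely many coordinates. Therefore
$$\mathbf P(\omega\in\mathcal E,\ \omega'\notin\mathcal E)\to0,\qquad\langle\phi_j,\phi'_j\rangle=1+o(1),\qquad\phi'_j(0)/\phi_j(0)=1+o(1).$$
Also $\phi_j(x)=o(1)$. The two eigenvalue equations give
$$(\lambda'_j-\lambda_j)\langle\phi_j,\phi'_j\rangle=\theta\,\phi_j(x)\phi'_j(x).\tag{7}$$

The vector $(H_\omega-\lambda_j)\eta_j$ is orthogonal to $\phi_j$ and differs from $\delta_x$ by a multiple of $\delta_0$. Thus
$$(H_\omega-\lambda_j)\eta_j=\delta_x-\frac{\phi_j(x)}{\phi_j(0)}\,\delta_0.$$
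Pairing with $\phi'_j$, we obtain
$$(\lambda'_j-\lambda_j)\langle\phi'_j,\eta_j\rangle-\theta\gamma_j\phi'_j(x)=\phi'_j(x)-\phi_j(x)\frac{\phi'_j(0)}{\phi_j(0)}.$$
By (7) and the tightness of $\|\eta_j\|$, this becomes
$$\phi'_j(x)\big(1+\theta\gamma_j+o(1)\big)=\phi_j(x)\big(1+o(1)\big).\tag{8}$$

Let $a_j=\phi_j(x)^2/\sum_{n\le r}\phi_n(x)^2$. When both $\omega$ and $\omega'$ lie in $\mathcal E$, we have $\sum z_j(\lambda'_j-\lambda_j)=0$. Insert (7) and (8), divide by $\theta$, and clear denominators. Conditionally on $\mathcal E$, we get
$$\sum_jz_ja_j\prod_{n\ne j}(1+\theta\gamma_n)=o(1).$$

Pass to a subsequential limit in law of $((a_j),(\gamma_j),\omega_x,\omega'_x)$. In the limit, the left side vanishes almost surely, and the $\gamma_j$ are distinct. The last variable is independent of the others and has a density. The left side is therefore the zero polynomial in $\theta$. The functions $1/(1+\theta\gamma_j)$ are linearly independent, so $z_ja_j=0$ for all $j$. This contradicts $\sum a_j=1$. ∎

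### 4.2 The one-dimensional chain and polarizability terms

Let $d=1$, let $\rho$ be any bounded, compactly supported density, and fix $\kappa\in\mathbf R$. Consider
$$H(0)=-\Delta+V,\qquad H(1)=-\Delta+\kappa V.$$
Almost surely, this system is approximately controllable with a bounded number of switchings if and only if $\kappa=0$. Indeed, Theorem 1 applies when $\kappa=0$. When $\kappa\ne0$, the operator $H(1)$ has pure point spectrum [KS80], and Proposition 1 applies.

As in [BCC24], only two values of the control are used. Under Assumption 1, Theorems 1 and 2(i) therefore hold for every nonlinear family $H(u)$ that passes through $-\Delta+V$ and $-\Delta$. An example is $-\Delta+V+uW_1+u^2W_2$, with bounded real potentials satisfying $W_1+W_2=-V$.

## 5 Conclusions and perspectives

For the fully localized Anderson model, switching the disorder off a fixed number of times is enough to approximate every unitary operator in the strong topology. Exact control in projections costs one further pulse per complex coordinate. The continuous spectrum of $H(1)$ is essential for the first property, as Proposition 1 shows.

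The argument is qualitative. It relies on Kronecker's theorem and on Poincaré recurrence, so it gives no estimate of the control time, and the control requires knowledge of the potential. We have not computed $K$. We do not know whether it can be chosen independently of $d$ and $\rho$, or whether exactly $Nm$ pulses suffice in Theorem 2 when $Nm$ is large.

It would also be interesting to treat a confining trap in $\mathbf R^d$ that is switched off and on. There $H(1)-H(0)$ is unbounded, so the energy obstruction of Proposition 1 does not apply, but the eigenfunctions no longer have the localization used in Lemma 1.
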